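# A SHORT PROOF OF CONTRACTION AND CONVERGENCE FOR ALTERNATING PROJECTION BASED PREDICTION-CORRECTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

He, Liao and Qian (2006) introduced two prediction-correction methods for solvable monotone variational inequalities with two linearly coupled blocks. Their main theorem gives a common lower bound for the progress made by either method in one iteration. We give a short, self-contained proof of this theorem. When the multiplier of the predictor is evaluated between the two projections instead of after them, the coupling terms in the search direction and in the step length disappear. Both methods then obey one inequality, and the theorem follows by completing one square. The same device shortens the convergence proof. Convergence is proved for continuous monotone mappings and for proximal parameters that pass the original acceptance tests and are bounded and eventually non-decreasing. This includes the setting of the original proof.

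*Mathematics subject classification:* 65K10, 90C25, 90C30.

*Key words:* Structured variational inequality, Prediction-correction method, Fejér monotonicity.

## 1. Introduction

Let $\mathcal X\subset\mathbb R^{n_1}$ and $\mathcal Y\subset\mathbb R^{n_2}$ be nonempty closed convex sets on which mappings $f$ and $g$, respectively, are monotone. Let $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $b\in\mathbb R^m$. In multiplier form, the variational inequality for $(f,g)$ under the constraint $Ax+By=b$ asks for

$$w^*\in\mathcal W,\qquad (z-w^*)^TQ(w^*)\ge0,\quad\forall\,z\in\mathcal W,\tag{1.1}$$

where

$$\mathcal W=\mathcal X\times\mathcal Y\times\mathbb R^m,\qquad Q(x,y,\lambda)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}.\tag{1.2}$$

He, Liao and Qian [6] proposed two methods for (1.1) that need only values of $f$ and $g$. Two successive projections and a multiplier update produce a predictor $\tilde w^k$. The iterate $w^k$ is then corrected, either by a plain step along a direction $d^k$ or by a projected step built from a second direction $q^k$. The main theorem of [6], Theorem 4.1, bounds the progress of both corrections from below by the same quadratic function of the step length. Theorem 5.1 of [6] deduces convergence. The scheme has since been adapted to multistage stochastic problems [15].

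Much of the work in [6] is caused by the vector $B(y^k-\tilde y^k)$. It makes $q^k$ differ from $Q(\tilde w^k)$, and it adds a cross term to the step length. These terms are carried through a separate proof for each correction, and then through the estimate of the step length.

Pairs of corrections with a common step length are studied in [2, 8, 11] and organized into general frameworks in [5, 7]; see [10] for decomposition methods. The shortest arguments of this kind that we know concern a predictor given by a single projection, where no coupling terms occur; see [2] and [3, Lemma 3.3]. The separation principles of [1, 4] treat relaxed projections onto a half-space, which is the form of the first correction but not of the second.

Our proof rests on two observations.

- The coupling terms come from the choice of base point. Let $\bar w^k$ be the predictor with its multiplier evaluated before $y$ is updated. Then $q^k$ is exactly $Q(\bar w^k)$, and the numerator of the step length is a single inner product.
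- The two directions define two affine functions vanishing at $\bar w^k$. One lies below the other on $\mathcal W$, and both are nonpositive at solutions. Hence one computation serves for both corrections.

The tools have earlier sources. The intermediate multiplier was used for the alternating direction method by He and Yuan [9] and by Monteiro and Svaiter [12]. The completed square in (4.8) occurs in the analysis of projected corrections [2, 3]. The difference of squares in Proposition 4.2 is familiar from hybrid proximal methods [13] and contraction methods (see, e.g., [14]), and unit and optimal steps are compared in [7]. The final limit argument is the classical one for Fejér monotone sequences. Our contribution is to show that the intermediate multiplier removes the coupling terms from the methods of [6], and to give the resulting single proof. The algorithms are unchanged, and no result of the cited papers is used in the proofs.

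Section 2 lists the assumptions and Section 3 recalls the methods. The main theorem is proved in Section 4 and convergence in Section 5. Section 6 compares the argument with the earlier ones.

## 2. Preliminaries

For a symmetric positive definite matrix $G$, write $\|v\|_G^2=v^TGv$. Let $P_{\Omega,G}$ be the projection in this norm onto a nonempty closed convex set $\Omega$, and let $P_\Omega=P_{\Omega,I}$. The only property of projections that we need is the optimality condition

$$(v-P_{\Omega,G}(v))^TG\,(z-P_{\Omega,G}(v))\le0,\qquad\forall\,z\in\Omega.\tag{2.1}$$

**Assumption A.**

A1. The mappings $f$ and $g$ are monotone and continuous on $\mathcal X$ and $\mathcal Y$, respectively.

A2. The solution set $\mathcal W^*$ of (1.1) is nonempty.

The iterates may lie outside $\mathcal W$. As is implicit in [6], $f$ and $g$ are taken to be defined wherever the methods evaluate them.

The terms of $Q$ that involve $A$ and $B$ form a skew-symmetric linear map, so $Q$ is monotone on $\mathcal W$. Therefore

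$$(z-w^*)^TQ(z)\ge(z-w^*)^TQ(w^*)\ge0,\qquad\forall\,z\in\mathcal W,\ w^*\in\mathcal W^*.\tag{2.2}$$

## 3. The Framework of the Methods

Fix $\nu\in(0,1)$, $\gamma\in(0,2)$ and a symmetric positive definite $H\in\mathbb R^{m\times m}$. Sections 3 and 4 concern one iteration, so we mostly omit the index $k$. The current iterate $w=w^k=(x,y,\lambda)$ is arbitrary.

### 3.1. Prediction

For proximal parameters $r=r_k>0$ and $s=s_k>0$, the predictor $\tilde w=(\tilde x,\tilde y,\tilde\lambda)$ is given by

$$\begin{aligned}
\tilde x&=P_{\mathcal X}(x-p_x/r),& p_x&=f(x)-A^T[\lambda-H(Ax+By-b)],\\
\tilde y&=P_{\mathcal Y}(y-p_y/s),& p_y&=g(y)-B^T[\lambda-H(A\tilde x+By-b)],\\
\tilde\lambda&=\lambda-H(A\tilde x+B\tilde y-b).
\end{aligned}\tag{3.1}$$

Let $\xi=(\xi_x,\xi_y,0)$, where

$$\xi_x=f(x)-f(\tilde x)+A^THA(x-\tilde x),\qquad \xi_y=g(y)-g(\tilde y)+B^THB(y-\tilde y).\tag{3.2}$$

The parameters must pass the acceptance tests

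$$\|\xi_x\|\le\nu r\|x-\tilde x\|,\qquad\|\xi_y\|\le\nu s\|y-\tilde y\|.\tag{3.3}$$

### 3.2. Correction

Put $M=sI+B^THB$ and $G=G_k=\operatorname{diag}(rI,M,H^{-1})$, and define

$$\begin{aligned}
d&=w-\tilde w-G^{-1}\xi,\\
q&=Q(\tilde w)+(A,B,0)^THB(y-\tilde y),\\
\varphi&=(\lambda-\tilde\lambda)^TB(y-\tilde y)+(w-\tilde w)^TGd.
\end{aligned}\tag{3.4}$$

For a step length $\alpha>0$, the two corrections, (3.17) and (3.18) of [6], are

$$\textbf{(I)}\quad w^+(\alpha)=w-\alpha d,\qquad\qquad\textbf{(II)}\quad w^+(\alpha)=P_{\mathcal W,G}(w-\alpha G^{-1}q).\tag{3.5}$$

With either one, the next iterate is

$$w^{k+1}=w^+(\gamma\alpha^*),\qquad\alpha^*=\varphi/\|d\|_G^2.\tag{3.6}$$

If $d=0$ we set $w^{k+1}=w^k$. Corollary 4.1 shows that this happens only at a solution.

## 4. Contractive Properties and the Step Length

For $w^*\in\mathcal W^*$, the progress of a correction and its proposed lower bound are

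$$\Theta(\alpha)=\|w-w^*\|_G^2-\|w^+(\alpha)-w^*\|_G^2,\qquad\Psi(\alpha)=2\alpha\varphi-\alpha^2\|d\|_G^2.$$

### 4.1. The lower bound on the progress

**Theorem 4.1** ([6, Theorem 4.1]). *Under Assumption A, both corrections satisfy*

$$\Theta(\alpha)\ge\Psi(\alpha),\qquad\forall\,\alpha>0,\ w^*\in\mathcal W^*.\tag{4.1}$$

For the proof we replace $\tilde\lambda$ by the multiplier that already appears in $p_y$. Set

$$\bar\lambda=\lambda-H(A\tilde x+By-b),\qquad\bar w=(\tilde x,\tilde y,\bar\lambda)\in\mathcal W,$$

so that

$$\tilde w-\bar w=\big(0,\,0,\,HB(y-\tilde y)\big).\tag{4.2}$$

**Proposition 4.1.** *We have*

$$q=Q(\bar w),\qquad\varphi=(w-\bar w)^TGd,\tag{4.3}$$

*and*

$$(z-\bar w)^TGd\le(z-\bar w)^TQ(\bar w),\qquad\forall\,z\in\mathcal W.\tag{4.4}$$

*Proof.* The multiplier enters $Q$ only through $-(A,B,0)^T\lambda$, so (4.2) gives $Q(\bar w)=q$. The last block of $Gd$ is $H^{-1}(\lambda-\tilde\lambda)$, so (4.2) also gives $(\tilde w-\bar w)^TGd=(\lambda-\tilde\lambda)^TB(y-\tilde y)$. This proves (4.3).

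By (3.1) and (3.2),

$$Q(\bar w)+\xi=\big(p_x,\ \ p_y+B^THB(y-\tilde y),\ \ H^{-1}(\lambda-\tilde\lambda)\big).$$

Subtracting this from $G(w-\tilde w)=Gd+\xi$ yields

$$Gd-Q(\bar w)=\big(r\,[x-p_x/r-\tilde x],\ \ s\,[y-p_y/s-\tilde y],\ \ 0\big).\tag{4.5}$$

The brackets are the residuals of the two projections in (3.1), so (4.4) follows from (2.1). ∎

*Proof of Theorem 4.1.* Denote the two sides of (4.4) by $\ell(z)=(z-\bar w)^TGd$ and $h(z)=(z-\bar w)^Tq$. These are affine functions on the whole space. By (4.4), and by (2.2) at $\bar w$,

$$\ell\le h\ \text{ on }\mathcal W,\qquad\ell(w^*)\le h(w^*)\le0.\tag{4.6}$$

Write $w^+=w^+(\alpha)$ and $v=w-w^+$. For Correction I, the number $v^TG(w^+-w^*)$ equals $\alpha[\ell(w^+)-\ell(w^*)]$. For Correction II it is at least $\alpha[h(w^+)-h(w^*)]$ by (2.1), and $w^+\in\mathcal W$. In both cases (4.6) and (4.3) give

$$v^TG(w^+-w^*)\ge\alpha\,\ell(w^+)=\alpha(\varphi-v^TGd).\tag{4.7}$$

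Hence

$$\begin{aligned}
\Theta(\alpha)&=\|v\|_G^2+2v^TG(w^+-w^*)\\
&\ge\|v\|_G^2+2\alpha(\varphi-v^TGd)=\Psi(\alpha)+\|v-\alpha d\|_G^2,
\end{aligned}\tag{4.8}$$

which proves (4.1). ∎

**Remark 4.1.** Neither continuity nor the tests (3.3) were used. Since $\Psi$ does not depend on $w^*$, we may take the infimum over $w^*$ in $\|w^+-w^*\|_G^2\le\|w-w^*\|_G^2-\Psi(\alpha)$. Thus (4.1) also holds when $\Theta$ is defined by distances to the set $\mathcal W^*$, a convention mentioned in [6].

### 4.2. The step length of the correction

The optimal step does at least as well for $\Psi$ as the unit step, so it suffices to estimate $\Psi(1)$.

**Proposition 4.2.** *If (3.3) holds, then*

$$\Psi(1)\ge E_k:=(1-\nu^2)\big(r\|x-\tilde x\|^2+s\|y-\tilde y\|^2\big)+\|\lambda-\bar\lambda\|_{H^{-1}}^2.\tag{4.9}$$

*Proof.* By (4.3), $\Psi(1)=\|w-\bar w\|_G^2-\|w-\bar w-d\|_G^2$. By (3.4) and (4.2),

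$$w-\bar w-d=\big(\xi_x/r,\ M^{-1}\xi_y,\ HB(y-\tilde y)\big).\tag{4.10}$$

Since $M\succeq sI$, the two squared norms satisfy

$$\begin{aligned}
\|w-\bar w\|_G^2&=r\|x-\tilde x\|^2+s\|y-\tilde y\|^2+\|B(y-\tilde y)\|_H^2+\|\lambda-\bar\lambda\|_{H^{-1}}^2,\\
\|w-\bar w-d\|_G^2&\le\|\xi_x\|^2/r+\|\xi_y\|^2/s+\|B(y-\tilde y)\|_H^2.
\end{aligned}$$

Subtract and apply (3.3). ∎

**Corollary 4.1.** *Under Assumption A and (3.3), both methods satisfy*

$$\|w^{k+1}-w^*\|_{G_k}^2\le\|w^k-w^*\|_{G_k}^2-\gamma(2-\gamma)E_k,\qquad\forall\,w^*\in\mathcal W^*.\tag{4.11}$$

*If $d=0$, then $w^k\in\mathcal W^*$.*

*Proof.* If $d\ne0$, then $\alpha^*$ maximizes $\Psi$, and $\Psi(1)\ge0$ means $\alpha^*\ge\frac12$. So Theorem 4.1 applies with $\alpha=\gamma\alpha^*$, and

$$\Psi(\gamma\alpha^*)=\gamma(2-\gamma)\Psi(\alpha^*)\ge\gamma(2-\gamma)\Psi(1)\ge\gamma(2-\gamma)E_k.$$

If $d=0$, then $\Psi(1)=0$. Hence $E_k=0$, which gives (4.11) and $w=\bar w$. Now (4.4) says that $w\in\mathcal W^*$. ∎

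## 5. Choice of Parameters and Convergence

The convergence proof in [6] uses a fixed matrix $G$, because the parameters there are eventually constant [6, Remark 5.1]. The following weaker condition is enough.

**Assumption B.** The positive sequences $\{r_k\}$ and $\{s_k\}$ satisfy (3.3), are bounded, and are non-decreasing from some index on.

**Remark 5.1.** The self-adaptive rule of [6] meets this condition when, as there, $f$ and $g$ are Lipschitz continuous on the points where they are evaluated. That rule takes $\nu=0.9$, permits finitely many reductions of the positive parameter $r$, and replaces a rejected $r$ by $1.25\|\xi_x\|/\|x-\tilde x\|$. The new value exceeds $1.125\,r$ and is at most $1.25(L_f+\|A^THA\|)$, where $L_f$ is the Lipschitz constant of $f$. So $r$ changes only finitely often, and the same holds for $s$.

**Theorem 5.1** (cf. [6, Theorem 5.1]). *Under Assumptions A and B, the sequence $\{w^k\}$ generated by (3.1)–(3.6), with either correction, converges to a solution of (1.1).*

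*Proof.* After discarding finitely many iterates, $\{r_k\}$ and $\{s_k\}$ are non-decreasing. The matrices $N_k=G_k/(r_ks_k)$ are then non-increasing, block by block, and have a positive definite limit. Dividing (4.11) by $r_ks_k$ gives a constant $\kappa>0$ such that

$$\|w^{k+1}-w^*\|_{N_{k+1}}^2\le\|w^k-w^*\|_{N_k}^2-\kappa\|w^k-\bar w^k\|^2,\qquad\forall\,k,\ \forall\,w^*\in\mathcal W^*.\tag{5.1}$$

Thus $\{w^k\}$ is bounded and $w^k-\bar w^k\to0$. It follows that $\xi^k\to0$ by (3.3), and then $G_kd^k\to0$ by (4.10).

Let $w^\infty$ be the limit of a subsequence of $\{w^k\}$. Along this subsequence $\bar w^k\to w^\infty$, so $w^\infty\in\mathcal W$. Passing to the limit in (4.4) gives

$$0\le(z-w^\infty)^TQ(w^\infty),\qquad\forall\,z\in\mathcal W.$$

Hence $w^\infty\in\mathcal W^*$. By (5.1), $\|w^k-w^\infty\|_{N_k}$ is non-increasing. It tends to zero along the subsequence, and therefore $w^k\to w^\infty$. ∎

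**Remark 5.2.** One example explains two features of the statement. Take $\mathcal X=\mathcal Y=\mathbb R$, $A=B=b=0$, $f(x)=4x$, $g=0$, $\nu=0.9$, $\gamma=1.5$ and $x^0\ne0$. Solutions have $x=0$. Every $r_k\ge5$ passes (3.3), and both corrections give $x^{k+1}=(1-6/r_k)x^k$.

(a) Some condition on the parameters beyond (3.3) is necessary. For $r_k=2^{k+3}$, the sequence $\{x^k\}$ has a nonzero limit.

(b) Correction II must be understood as the projection in (3.5), which is how it is defined and analysed in [6]. The Euclidean formula (3.21) of [6], repeated in Step 4 of the listing there, is not equivalent to it. For $r_k=5$, the value that the self-adaptive rule selects, (3.5) gives $x^{k+1}=-0.2\,x^k$. That formula gives the divergent iteration $x^{k+1}=-1.8\,x^k$.

## 6. Conclusion

We have proved the main theorem of [6] for both corrections and all positive step lengths, and its convergence theorem under Assumptions A and B. The table shows what replaces each part of the original argument.

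| Part of the proof in [6] | Replacement |
|---|---|
| Rewriting the predictor as a $G$-projection, (3.9)–(3.13) | The identity (4.5) |
| Two propositions and two proofs of the main theorem, (4.5)–(4.20) | The identities (4.3) and one argument, (4.6)–(4.8) |
| Blockwise completion of squares for the step length, (4.26)–(4.30) | One subtraction, in which the coupling term cancels |
| The residual mapping, its error estimate (Proposition 5.1) and a lower bound on the norm of $d$ | Passage to the limit in (4.4) |

Compared with the later general frameworks, the proof needs no abstract conditions to be introduced and verified. Once the base point is moved to $\bar w^k$, both structured methods are covered by the computation that [2, 3] use for a single unstructured one.
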